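# A Short Proof of the Basu–Echenique Theorem on Learning Preferences under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Basu and Echenique showed that the VC dimension of expected utility is linear in the number $s$ of states, that of Choquet expected utility is exponential, and that of max-min expected utility is infinite once $s\ge3$. I give a short proof of their theorem. It works directly from the axioms and uses no representation theorem, no Radon partition and no convex duality. It also replaces each bound by an exact value. In particular, the Choquet model has VC dimension $2^s-2$.

## 1 Introduction

This paper gives a short proof of the main theorem of Basu and Echenique [2018], which determines when the standard theories of choice under uncertainty can be learned from pairwise choices. The answer depends on a theory's *VC dimension*: the largest number of questions "is $x$ at least as good as $y$?" to which the theory permits every pattern of answers. Table 1 compares the two proofs when there are $s$ states.

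| Model | Their result | Their tools | Here |
|---|---|---|---|
| Order and Independence | $\le s+1$ | Convexity of contour sets, Radon's theorem | $s$ |
| Choquet, upper bound | $\le (s!)^2(2s+1)$ | A mixing lemma, pigeonhole over pairs of rankings, Radon's theorem | $\le 2^s-2$ |
| Choquet, lower bound | $\ge\binom{s}{\lceil s/2\rceil}$ | Bets on events of one size | $\ge 2^s-2$ |
| Max-min, $s=2$ | $\le20$ | Representation by priors, the core of a convex capacity | $2$ |
| Max-min, $s\ge3$ | $\infty$ | A lemma on convex position, separation, double dual cones | $\infty$ |

Table 1: The two proofs compared.

All the upper bounds here have one source. Under independence, adding up trades that an agent accepts gives another trade that she accepts. So if every pattern of answers is possible, the trades on offer must be linearly independent. The Choquet model and the two-state max-min model reduce to this case together, once each act is written as a sum of bets on nested events.

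Each lower bound is a formula. The largest saving is for the max-min model with three or more states, where two geometric lemmas and the argument joining them are replaced by

$$(1,\,j,\,j^2)\cdot(i^2-1,\,-2i,\,1)=(i-j)^2-1 .$$

Read the first vector, normalized, as prior $j$, and the second as act $i$. For integers $i$ and $j$ the product is negative exactly when $i=j$. Each prior therefore vetoes one act and no other, and we may choose which vetoes to include.

Several ingredients are known. Basu and Echenique remark, crediting Burkhard Schipper, that the linear representation of the Choquet integral in Gilboa and Schmeidler [1994] improves their upper bound to $2^s+1$. Their proof with this shortcut is the simplest earlier one I know. I use the same idea of linearization. The shortcut, however, needs a representation theorem to get from the axioms to the integral, and it leaves the other parts of the proof unchanged. Lemma 6 below, a finite version of the argument of Schmeidler [1986], makes that step directly.

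Bounding VC dimension by linear dependence is standard [Anthony and Bartlett, 1999, Theorem 3.5], and its axiomatic form is the cancellation argument of measurement theory [Scott, 1964]. Basu and Echenique's max-min construction puts acts on a strictly concave curve. Mine is a dual version that puts priors on a parabola, using a device familiar from cyclic polytopes [Gale, 1963]. Hüllermeier and Fallah Tehrani [2012] bound the VC dimension of the Choquet integral as a classifier, without determining it. I have not found the value $2^s-2$ in earlier work.[^1]

## 2 Model

### 2.1 Preliminaries

Let $\Omega$ be a set of $s\ge2$ states.[^2] An *act* is an element of $X=\mathbb R^\Omega$. A real number also denotes the corresponding constant act, and $\mathbf 1_E$ is the indicator of, or *bet* on, an event $E\subseteq\Omega$.

A *preference* is a Borel set $\succsim\ \subseteq X\times X$, with strict part $\succ$ and symmetric part $\sim$. A *model* is a set of preferences.

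### 2.2 Learning

A model $\mathcal P'$ *shatters* the pairs $(x_1,y_1),\dots,(x_n,y_n)$ if, for every $a\in\{0,1\}^n$, some $\succsim\ \in\mathcal P'$ satisfies

$$x_i\succsim y_i\iff a_i=1\qquad(i=1,\dots,n).$$

The supremum of the numbers $n$ for which this can happen is $VC(\mathcal P')$.

A dataset $D$ consists of $n$ pairs drawn independently from a probability measure $\mu$ on $X\times X$, each labeled by whether it belongs to the true preference $\succsim$. A *learning rule* $\sigma$ maps datasets to preferences. The *error* of a preference $\succsim'$ is $\mu(\succsim'\triangle\succsim)$.

**Definition 1.** A model $\mathcal P'$ is *learnable* if some rule $\sigma$ has the following property. For all $\epsilon,\delta\in(0,1)$ there is $N(\epsilon,\delta)$ such that, for all $n\ge N(\epsilon,\delta)$, all $\succsim\ \in\mathcal P'$ and all $\mu$ of full support, the error of $\sigma(D)$ exceeds $\epsilon$ with (outer) probability less than $\delta$.

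The next theorem is the only outside result used. As in the original proof, it serves only to translate VC dimension into learnability.

**Theorem 1** (Blumer et al. [1989]; see Pestov [2011] on the measurability hypothesis).

(a) *If $\mathcal P'$ satisfies Definition 1 with $\mu$ ranging over all Borel probability measures, then $VC(\mathcal P')<\infty$.*

(b) *Let $\mathcal P'=\{\succsim_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $\{(x,y,\theta):x\succsim_\theta y\}$ is Borel. Suppose $VC(\mathcal P')<\infty$. Then for all $\epsilon,\delta\in(0,1)$ there is $N$ such that, for all $n\ge N$, all $\succsim\ \in\mathcal P'$ and all $\mu$, with probability greater than $1-\delta$ every member of $\mathcal P'$ that agrees with the data has error at most $\epsilon$.*

In case (b), any submodel of $\mathcal P'$ is learned by a rule that returns one of its members agreeing with the data.

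### 2.3 Decisions under uncertainty

Acts $x$ and $y$ are *comonotonic* if $(x(\omega)-x(\omega'))(y(\omega)-y(\omega'))\ge0$ for all states $\omega,\omega'$. There are three independence axioms. Each requires

$$x\succsim y\iff\lambda x+(1-\lambda)z\succsim\lambda y+(1-\lambda)z\qquad\text{for all }\lambda\in(0,1)\tag{1}$$

on a class of triples $(x,y,z)$, which the axiom is said to *cover*.

- *Independence* covers all triples.
- *Comonotonic Independence* covers the pairwise comonotonic triples.
- *C-Independence* covers the triples in which $z$ is constant.

The remaining axioms are these.

- *Order:* $\succsim$ is complete and transitive.
- *Continuity:* the sets $\{y:y\succsim x\}$ and $\{y:x\succsim y\}$ are closed for each $x$.
- *Monotonicity:* $x\ge y$ pointwise implies $x\succsim y$.
- *Uncertainty Aversion:* $x\sim y$ implies $\lambda x+(1-\lambda)y\succsim x$ for $\lambda\in(0,1)$.

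Following Basu and Echenique, the models are defined by axioms and contain only *non-trivial* preferences, those with $x\succ y$ for some $x,y$.

- $\mathcal P_{\mathcal I}$: Order and Independence.
- $\mathcal P_{\mathcal{CEU}}$: Order, Continuity, Monotonicity and Comonotonic Independence.
- $\mathcal P_{\mathcal{MEU}}$: Order, Continuity, Monotonicity, C-Independence and Uncertainty Aversion.

Every act is a combination of bets on nested events. If $x$ takes the values $v_0<\dots<v_r$, put $E_k=\{\omega:x(\omega)\ge v_k\}$, $t_0=v_0$, and $t_k=v_k-v_{k-1}>0$ for $k\ge1$. Then $E_0=\Omega$ and

$$x=t_0+\sum_{k=1}^r t_k\mathbf 1_{E_k}.\tag{2}$$

Let $\phi(x)\in\mathbb R^{2^s-1}$ be the vector, indexed by nonempty events, with entry $t_k$ at $E_k$ for $0\le k\le r$ and zeros elsewhere.

A *capacity* is a function $\nu$ on events that is monotone under inclusion and has $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. Its *Choquet expectation* is

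$$\mathbb E_\nu(x)=t_0+\sum_{k=1}^r t_k\,\nu(E_k)=\nu\cdot\phi(x).$$

Schmeidler [1989] and Gilboa and Schmeidler [1989] characterize the last two models by utility functions. The constructions below need only the easy direction: $\mathbb E_\nu$ represents a member of $\mathcal P_{\mathcal{CEU}}$, and $x\mapsto\min_{p\in C}p\cdot x$ represents a member of $\mathcal P_{\mathcal{MEU}}$ for any nonempty compact convex set $C$ of probability vectors.[^3]

## 3 Main result

**Theorem 2.** *Let $s=|\Omega|\ge2$.*

1. $VC(\mathcal P_{\mathcal I})=s$.
2. $VC(\mathcal P_{\mathcal{CEU}})=2^s-2$.
3. *If $s=2$, then $VC(\mathcal P_{\mathcal{MEU}})=2$ and $\mathcal P_{\mathcal{MEU}}$ is learnable.*
4. *If $s\ge3$, then $VC(\mathcal P_{\mathcal{MEU}})=\infty$ and $\mathcal P_{\mathcal{MEU}}$ is not learnable.*

Each part implies the corresponding part of Theorem 2 in Basu and Echenique [2018], whose bounds are listed in Table 1. For part 2, note that

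$$\binom{s}{\lceil s/2\rceil}\le2^s-2\le(s!)^2(2s+1).$$

The first inequality holds because events of size $\lceil s/2\rceil$ are nonempty and proper, and the second because $s!\ge2^{s-1}$.

The proof also gives the exact value for the expected utility model $\mathcal P_{\mathcal{EU}}$, the set of preferences represented by $x\mapsto p\cdot x$ for a probability vector $p$.

**Corollary 3.** $VC(\mathcal P_{\mathcal{EU}})=s-1$.

Thus, for both expected utility and Choquet expected utility, the VC dimension equals the number of free parameters in the agent's beliefs.

## 4 Proofs

### 4.1 Measurability and support requirements

Two routine checks allow Theorem 1 to be applied.

First, the capacities form a compact set and $\mathbb E_\nu(x)$ is jointly Borel in $(x,\nu)$. So the preferences represented by Choquet expectations meet the measurability hypothesis of Theorem 1(b).

Second, the restriction to full support in Definition 1 makes no difference. Take any $\mu$ and any $n\ge N(\epsilon/2,\delta/2)$. Let $\gamma$ have full support, and put $\mu'=2^{-1/n}\mu+(1-2^{-1/n})\gamma$. Then $\mu'$ has full support, $\mu\le2\mu'$, and $\mu^n\le2(\mu')^n$. Passing from $\mu'$ to $\mu$ at most doubles errors and probabilities, so the $(\epsilon,\delta)$ guarantee holds for $\mu$. By Theorem 1(a), every learnable model has finite VC dimension.

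### 4.2 Technical lemmas

**Lemma 4.** *Suppose $\succsim$ satisfies an independence axiom that covers $(x,y,z)$, and let $t>0$. Then*

$$x\succsim y\iff tx+z\succsim ty+z.$$

*The same holds for $\succ$ and $\sim$.*

*Proof.* The axiom also covers $(tx+z,\,ty+z,\,0)$, since positive combinations of pairwise comonotonic acts are comonotonic. By (1), both sides are equivalent to

$$\frac{tx+z}{1+t}\succsim\frac{ty+z}{1+t},$$

the left by mixing with $z$ and the right by mixing with $0$. Exchanging $x$ and $y$ gives the last claim. ∎

**Lemma 5.** *Let $\mathcal Q$ be a set of preferences on $\mathbb R^d$ satisfying Order and Independence. Then $VC(\mathcal Q)\le d$. If some vector $e$ satisfies $e\succ0$ for every member of $\mathcal Q$, then $VC(\mathcal Q)\le d-1$.*

*Proof.* Suppose $\mathcal Q$ shatters $(x_i,y_i)_{i=1}^n$, and put $f_i=x_i-y_i$. Given $c\in\mathbb R^n$, choose $\succsim\ \in\mathcal Q$ with $x_i\succsim y_i$ when $c_i\ge0$ and $y_i\succ x_i$ when $c_i<0$. By Lemma 4 with $t=|c_i|$, we have $w+c_if_i\succsim w$ for every $w$, strictly if $c_i<0$. (The case $c_i=0$ is trivial.) Adding the terms one at a time gives

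$$\sum_i c_if_i\succsim0,\qquad\text{strictly if some }c_i<0.\tag{3}$$

A nontrivial relation $\sum_ic_if_i=0$ can be taken to have a negative coefficient, which contradicts (3). So the $f_i$ are linearly independent and $n\le d$. If $e$ is as stated, then $0\succ-e$ for every member of $\mathcal Q$, by Lemma 4. By (3), $-e$ lies outside the span of the $f_i$, so $n\le d-1$. ∎

**Lemma 6.** *Suppose that $\succsim\ \in\mathcal P_{\mathcal{CEU}}$, or that $s=2$ and $\succsim\ \in\mathcal P_{\mathcal{MEU}}$. Then $x\mapsto\nu\cdot\phi(x)$ represents $\succsim$ for some capacity $\nu$.*

*Proof.* Take $x\succ y$. Monotonicity gives $\max x\succ\min y$, and hence $\max x>\min y$. Any constants $b>b'$ are the images of these two under an increasing affine map, so $b\succ b'$ by Lemma 4. Thus constants are ranked by size.

For an event $E$, the sets $\{b\in[0,1]:b\succsim\mathbf 1_E\}$ and $\{b\in[0,1]:\mathbf 1_E\succsim b\}$ are closed and nonempty, and they cover $[0,1]$. They therefore share a point $\nu(E)$, so $\mathbf 1_E\sim\nu(E)$. By Monotonicity and the ranking of constants, $\nu$ is a capacity.

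Now take any act $x$. In (2), replace $\mathbf 1_{E_k}$ by $\nu(E_k)$ for $k=1,\dots,r$ in turn. At step $k$, let $z$ be the sum of the other terms. The acts $\mathbf 1_{E_k}$, $\nu(E_k)$ and $z$ are nondecreasing functions of $x$, so Comonotonic Independence covers them. If $s=2$, then $r\le1$ and $z=t_0$, so C-Independence covers them too. By Lemma 4, each replacement leaves the agent indifferent. Hence $x$ is indifferent to the constant $\nu\cdot\phi(x)$, and constants are ranked by size. ∎

### 4.3 Proof of Theorem 2

Throughout, $a$ is an arbitrary assignment of labels in $\{0,1\}$ to the pairs being shattered.

#### 4.3.1 Proof of part 1 and of Corollary 3

Lemma 5 gives $VC(\mathcal P_{\mathcal I})\le s$. The $s$ pairs $(\mathbf 1_{\{\omega\}},0)$ are shattered by the utilities $x\mapsto\sum_\omega(2a_\omega-1)x(\omega)$.

For the corollary, Lemma 5 with $e=\mathbf 1_\Omega$ gives the upper bound. Fix a state $\omega_0$. The $s-1$ pairs $(\mathbf 1_{\{\omega\}},1/s)$ with $\omega\ne\omega_0$ are shattered by the priors with $p(\omega)=a_\omega/s$ and the remaining mass on $\omega_0$.

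#### 4.3.2 Proof of part 2

Suppose $\mathcal P_{\mathcal{CEU}}$ shatters $n$ pairs $(x_i,y_i)$. By Lemma 6, the pairs $(\phi(x_i),\phi(y_i))$ are shattered by the linear utilities $u\mapsto\nu\cdot u$ on $\mathbb R^{2^s-1}$, where $\nu$ ranges over capacities. All of these rank the coordinate vector of $\Omega$ strictly above $0$. Lemma 5 gives $n\le2^s-2$.[^4]

For the lower bound, take the $2^s-2$ pairs $(\mathbf 1_E,\,|E|/s)$ with $\emptyset\ne E\ne\Omega$. Extend the labels by $a_\emptyset=a_\Omega=1$, and set

$$\nu(E)=\frac{|E|-1+a_E}{s}.$$

Then $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. If $F\subsetneq E$, then $\nu(F)\le|F|/s\le(|E|-1)/s\le\nu(E)$. So $\nu$ is a capacity, and $\mathbb E_\nu(\mathbf 1_E)=\nu(E)$ is at least $|E|/s$ exactly when $a_E=1$.

#### 4.3.3 Proofs of parts 3 and 4

Let $s=2$. Lemma 6 gives $\mathcal P_{\mathcal{MEU}}\subseteq\mathcal P_{\mathcal{CEU}}$, so $VC(\mathcal P_{\mathcal{MEU}})\le2$ by part 2. Learnability follows from Theorem 1(b) and Section 4.1. The two pairs $(\mathbf 1_{\{\omega\}},1/2)$ are shattered, because the set of priors $C=\{p:p(\omega)\ge a_\omega/2\text{ for both }\omega\}$ has $\min_{p\in C}p(\omega)=a_\omega/2$.

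Let $s\ge3$ and fix any $n$. For $0\le j\le n$ and $1\le i\le n$, define priors and acts by

$$p_j=\frac{(1,\,j,\,j^2,\,0,\dots,0)}{1+j+j^2},\qquad x_i=(i^2-1,\,-2i,\,1,\,0,\dots,0).$$

Then

$$p_j\cdot x_i=\frac{(i-j)^2-1}{1+j+j^2},$$

which is negative exactly when $j=i$. Let $C$ be the convex hull of $p_0$ and those $p_j$ with $a_j=0$. A linear function attains its minimum over $C$ at one of these points, so $\min_{p\in C}p\cdot x_i\ge0$ exactly when $a_i=1$. Thus $\mathcal P_{\mathcal{MEU}}$ shatters $(x_1,0),\dots,(x_n,0)$. Since $n$ is arbitrary, its VC dimension is infinite, and by Section 4.1 it is not learnable. ∎

[^1]: A revised version of their paper appeared as Basu and Echenique [2020]. My comparisons are with the 2018 manuscript, as I have not been able to check the proofs in the journal version. As I recall, that version sharpens the two-state bound to $2$. I claim no priority for the exact values in parts 1 and 3 of Theorem 2 or in Corollary 3.

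[^2]: With one state there is only one non-trivial preference in the Choquet model, so a positive lower bound on its VC dimension presupposes $s\ge2$. The formulas in parts 1 and 2 of Theorem 2, and their proofs, remain valid for $s=1$.

[^3]: Both functions are monotone. For the first, this follows from $\mathbb E_\nu(x)=m+\int_m^\infty\nu(\{x\ge q\})\,dq$, valid for any $m\le\min x$. Both commute with adding constants, so they are continuous and nonconstant. Three pairwise comonotonic acts are nondecreasing along any ordering of the states that sorts their sum, and $\mathbb E_\nu$ is linear on the acts nondecreasing along a fixed ordering. This gives Comonotonic Independence. The minimum is also positively homogeneous and concave, which gives C-Independence and Uncertainty Aversion.

[^4]: Basu and Echenique observe that their upper bound survives if Continuity and Monotonicity are replaced by the existence of certainty equivalents. So does this argument, with the bound $2^s-1$. The replacement step of Lemma 6 still gives $x\sim\nu\cdot\phi(x)$, although $\nu$ need not be a capacity. By Lemma 4, constants are ranked by $b\mapsto\kappa b$ for some $\kappa\in\{-1,0,1\}$. So $\kappa\nu\cdot\phi$ represents the preference, and the first claim of Lemma 5 applies.
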